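# A Shorter Recipe for Seasoning Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained discriminator can be used to reweight a generative model. Husain, De Bortoli and Nock (2026) showed that the model reweighted by an optimal discriminator solves the dual of the restricted $f$-divergence problem. Their proof combines a minimax theorem, Lagrange multipliers, normal cones and an earlier strong duality theorem. In this work, we prove their theorem with one application of Fatou's lemma and one of the scalar Fenchel–Young inequality. The idea is to lower each competing discriminator by a constant until it lies below the optimal one. Strong duality and uniqueness of the solution come out of the same argument. We also determine when the reweighted measure has mass one, and derive the accompanying generalization bound.

## 1 Introduction

Discriminators serve both to train generative models (Nowozin et al., 2016) and to correct them afterwards, as in boosted density estimation (Cranko and Nock, 2019) and discriminator-guided diffusion (Kim et al., 2022). Husain et al. (2026) explain these corrections through a duality

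$$
\sup_{h\in\mathcal H}\mathsf R(h)=\inf_{Q}\mathsf L(Q).\tag{1}
$$

Here $\mathsf R(h)$ scores how well $h$ separates the data $\nu$ from a model $\mu$. The cost $\mathsf L(Q)$ is an Integral Probability Metric (IPM) between $\nu$ and $Q$, plus an $f$-divergence of $Q$ from $\mu$. Their main theorem says that if $h^*$ solves the left-hand problem, then the distribution $\mu^{\mathcal H}=f'^{-1}(h^*)\cdot\mu$ solves the right-hand one.

The substance of this theorem is that $h^*$ also attains the IPM between $\nu$ and $\mu^{\mathcal H}$. One would like to see this by differentiating $\mathsf R$ along the segment from $h^*$ to a competitor $h$. However, for generators such as the Jensen–Shannon one, $\mathsf R$ can equal $-\infty$ at every point of that segment except $h^*$.

We avoid this by first subtracting a constant from $h$, so that $h\le h^*$. The IPM does not see the constant. Along the new segment, $\mathsf R$ is finite and the relevant difference quotients are nonnegative, so Fatou's lemma applies with no further hypothesis. The paper contains the following results.

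▷ **(Theorem 1)** A short and self-contained proof of Theorem 1 of Husain et al. (2026), under its original hypotheses and without assuming (1).

▷ **(Proposition 2)** An analysis of the mass of $\mu^{\mathcal H}$, which the original statement takes to be a distribution. The mass is one exactly when (1) holds with its infimum attained. An example shows that this can fail.

▷ **(Theorem 3)** The resulting generalization bound, in a form that can be finite for classes closed under additive constants.

The proof of Theorem 1 uses neither of the other two results.

## 2 Related Work

We first discuss the duality and its optimizers, and then the classical ideas that our proof uses.

Liu and Chaudhuri (2018) proved (1), with $Q$ ranging over finitely additive probability measures, from the Fenchel–Moreau and Ky Fan theorems. Related dualities appear in Farnia and Tse (2018) and Husain et al. (2019). Dupuis and Mao (2019) identified the optimizers in the Kullback–Leibler (KL) case by extracting limits of optimizing sequences. For Lipschitz classes, Terjék (2021) showed that a single function is a potential for both the $f$-divergence and the Wasserstein distance.

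The two closest proofs are the following. Birrell et al. (2022, Appendix C) obtain the same density formula when $f^\star$ is finite everywhere, using a Gibbs variational formula for $f$-divergences and their infimal convolution theorem. Husain et al. (2026) allow $f^\star$ to take the value $+\infty$. They exchange a supremum and an infimum by Ky Fan's theorem, and solve an inner problem for each $h$ with a Lagrange multiplier. They then eliminate the multiplier at the optimum, compare two normal-cone conditions, and invoke (1). Our proof needs none of these steps.

Our tools are classical. Step 2 below is the usual verification of optimality by weak duality, and a version of it ends both of the proofs just described. Passing to the limit in one-sided difference quotients of a convex integrand is also standard; see Broniatowski and Keziou (2006) for $f$-divergences. The simplification lies in Step 1, which observes that downward perturbations of $h^*$ suffice.

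That a density built from a dual optimizer can lose mass is well known in entropy minimization (Borwein and Lewis, 1993; Csiszár and Matúš, 2012). Westerhout and Nguyen (2026) study normalization and attainment for a single loss function. Our Example 3 is an instance of this phenomenon.

## 3 Preliminaries

**Notation.** Let $\Omega$ be any measurable space and $\mathscr P(\Omega)$ its set of probability measures. Fix $\nu,\mu\in\mathscr P(\Omega)$. A discriminator set $\mathcal H$ is a set of bounded measurable real functions on $\Omega$. It is *closed under additive constants* if $h+c\in\mathcal H$ for all $h\in\mathcal H$ and $c\in\mathbb R$. Husain et al. (2026) also call this "closed under addition".

**Generators.** As in their theorem, $f:\mathbb R\to(-\infty,\infty]$ is strictly convex, lower semi-continuous and differentiable (in the interior of its domain), with $f(1)=0$. Its conjugate is $f^\star(t)=\sup_x\{tx-f(x)\}$, so that $f^\star(t)\ge t$. Their remaining hypothesis is that

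$$
g:=f'^{-1}\ \text{ is defined and nonnegative on }\ J:=\operatorname{dom}f^\star .
$$

We use three facts of one-variable calculus.

**(F1)** *For $t\in J$, we have $tx-f(x)\le f^\star(t)$, with equality exactly when $x=g(t)$.* The left side is strictly concave in $x$ and stationary at $g(t)$.

**(F2)** *$f^\star$ is nondecreasing on $\mathbb R$.* Every tangent slope $f'(x)$ lies in $J$, so every interior point of $\operatorname{dom}f$ satisfies $x=g(f'(x))\ge0$. Hence $\operatorname{dom}f\subseteq[0,\infty)$, and $f^\star$ is a supremum of nondecreasing functions.

**(F3)** *$(f^\star)'=g$ on $J$.* For $s<t$ in $J$, (F1) gives

$$
g(s)\le\frac{f^\star(t)-f^\star(s)}{t-s}\le g(t),\tag{2}
$$

and $g$ is continuous, being the inverse of a strictly increasing function on an interval.

**Adversarial losses.** For $Q\in\mathscr P(\Omega)$, set $\mathsf I_f(Q:\mu)=\mathbb E_\mu[f(dQ/d\mu)]$ if $Q\ll\mu$, and $+\infty$ otherwise. The IPM is $d_{\mathcal H}(\nu,Q)=\sup_{h\in\mathcal H}\{\mathbb E_\nu[h]-\mathbb E_Q[h]\}$. The objectives in (1) are

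$$
\mathsf R(h)=\mathbb E_\nu[h]-\mathbb E_\mu[f^\star(h)],\qquad
\mathsf L(Q)=d_{\mathcal H}(\nu,Q)+\mathsf I_f(Q:\mu),
$$

and we write $\mathsf D_{f,\mathcal H}(\nu,\mu)=\sup_{h\in\mathcal H}\mathsf R(h)$.

## 4 How to season with fewer ingredients

We first prove the main theorem. We then examine the mass of the refined model, and finally turn to generalization.

### 4.1 Ingredients from Fatou and Fenchel–Young

**Theorem 1.** *Let $f$ be as in Section 3, and let $\mathcal H$ be convex and closed under additive constants. Let $h^*$ maximize $\mathsf R$ over $\mathcal H$, and let $\mu^{\mathcal H}$ be a distribution with*

$$
\frac{d\mu^{\mathcal H}}{d\mu}=r:=f'^{-1}(h^*).
$$

*Then $\mu^{\mathcal H}$ is the unique minimizer of $\mathsf L$ over $\mathscr P(\Omega)$, and $\mathsf L(\mu^{\mathcal H})=\mathsf R(h^*)$. In particular, (1) holds.*

*Proof.* Shifting any member of $\mathcal H$ below a point of $J$ makes $\mathsf R$ finite, by (F2). Hence $\mathsf R(h^*)>-\infty$. Since $f^\star(h^*)\ge h^*$, the function $f^\star(h^*)$ is $\mu$-integrable, and $h^*\in J$ holds $\mu$-almost everywhere.

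*Step 1: $h^*$ attains the IPM.* Let $u\ge0$ satisfy $h^*-u\in\mathcal H$. For $0<\varepsilon\le1$, convexity gives $h^*-\varepsilon u\in\mathcal H$, and the inequality $\mathsf R(h^*-\varepsilon u)\le\mathsf R(h^*)$ reads

$$
\mathbb E_\mu\left[\frac{f^\star(h^*)-f^\star(h^*-\varepsilon u)}{\varepsilon}\right]\le\mathbb E_\nu[u].
$$

The integrand is nonnegative by (F2), and tends to $ru$ as $\varepsilon\downarrow0$ by (F3). Fatou's lemma gives

$$
\mathbb E_\mu[ru]\le\mathbb E_\nu[u].\tag{3}
$$

Given $h\in\mathcal H$, take $u=h^*-h+c$ with $c=\|h^*-h\|_\infty$. Then $u\ge0$ and $h^*-u=h-c\in\mathcal H$. The constant cancels in (3), because $\nu$ and $\mu^{\mathcal H}$ are distributions. What remains is

$$
\mathbb E_\nu[h]-\mathbb E_{\mu^{\mathcal H}}[h]\le\mathbb E_\nu[h^*]-\mathbb E_{\mu^{\mathcal H}}[h^*].\tag{4}
$$

*Step 2: comparison.* If $Q\not\ll\mu$, then $\mathsf L(Q)=\infty$. Otherwise let $q=dQ/d\mu$. Testing the IPM with $h^*$ and then applying (F1) gives

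$$
\mathsf L(Q)\ \ge\ \mathbb E_\nu[h^*]-\mathbb E_\mu[qh^*-f(q)]\ \ge\ \mathbb E_\nu[h^*]-\mathbb E_\mu[f^\star(h^*)]=\mathsf R(h^*).\tag{5}
$$

By (4), the first inequality is an equality for $Q=\mu^{\mathcal H}$. By (F1), the second is an equality exactly when $q=r$ almost everywhere, that is, when $Q=\mu^{\mathcal H}$. ∎

**Remark.** The proof uses $f$ only through (F1)–(F3) and $f(1)=0$. It therefore also covers generators for which $f'^{-1}$ must be truncated at zero, such as $f(x)=(x-1)^2$ on $[0,\infty)$ with $g(t)=\max\{1+t/2,0\}$.

### 4.2 When the recipe yields a distribution

Rearranging $\mathsf L(\mu^{\mathcal H})=\mathsf R(h^*)$ gives the refinement identity of Husain et al. (2026):

$$
d_{\mathcal H}(\nu,\mu^{\mathcal H})=\mathsf D_{f,\mathcal H}(\nu,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu).\tag{6}
$$

Like the original statement, Theorem 1 introduces $\mu^{\mathcal H}$ as a distribution with density $r$. The next result says when $r$ automatically integrates to one.

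**Proposition 2.** *Let $f$, $\mathcal H$ and $h^*$ be as in Theorem 1, with no assumption on $m:=\mathbb E_\mu[g(h^*)]$. Then $m\le1$, and:*

*(a) $m=1$ if and only if some $Q\in\mathscr P(\Omega)$ satisfies $\mathsf L(Q)=\mathsf D_{f,\mathcal H}(\nu,\mu)$.*

*(b) $m=1$ if $\mathsf R(h^*+c)>-\infty$ for some $c>0$. This holds whenever $\operatorname{ess\,sup}_\mu h^*<\sup J$, and so always when $J=\mathbb R$.*

*(c) $m=1$ if there is a constant $\lambda$ with $h^*-\lambda\in J$ almost everywhere and $\mathbb E_\mu[g(h^*-\lambda)]=1$.*

*Proof (sketch, full proof in Appendix A.1).* Take $u=1$ in (3) to get $m\le1$. Part (a) is the equality case of (5). Parts (b) and (c) follow by raising $h^*$ by a small constant. ∎

By (a), Theorem 1 applies in every case where (1) holds with both sides attained. The constant in (c) is the normalizer whose existence the original proof takes for granted.

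**Example 1 (KL refinement).** For $f(x)=x\log x$, we have $J=\mathbb R$ and $g(t)=e^{t-1}$. By (b), the mass is always one, so $\mu^{\mathcal H}=e^{h^*}\mu/\mathbb E_\mu[e^{h^*}]$. This is the exponential reweighting used in boosted density estimation.

**Example 2 (Cross-entropy refinement).** For $f(x)=x\log x-(x+1)\log(x+1)+2\log2$, we have

$$
J=(-\infty,0),\qquad f^\star(t)=-\log(1-e^t)-2\log2,\qquad g(t)=\frac{e^t}{1-e^t}.
$$

Writing $h^*=\log\eta$ gives the weight $\eta/(1-\eta)$ of Kim et al. (2022). By (b), the mass is one whenever $\eta$ is bounded away from $1$.

**Example 3 (Loss of mass).** Take $f$ from Example 2, $\mu$ uniform on $[0,1]$, and any $\nu$. Let $\mathcal H=\{h_0+c:c\in\mathbb R\}$, where $h_0(x)=-\log(1+4\sqrt x)$ for $x>0$ and $h_0(0)=-1$. Appendix A.2 shows that $h^*=h_0$, that $m=1/2$, and that $\mathsf L$ has no minimizer. Thus the premise that $\mu^{\mathcal H}$ is a distribution cannot be removed from Theorem 1, here or in its original statement.

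### 4.3 Generalization of the refined model

Let $\hat P$ be the empirical distribution of independent samples $X_1,\dots,X_n\sim P$. For a class $\mathcal G$, write

$$
\|\mathcal G\|=\sup_{h\in\mathcal G}\|h\|_\infty,\qquad
\mathscr R_n(\mathcal G)=\mathbb E\left[\sup_{h\in\mathcal G}\frac1n\sum_{i=1}^n\zeta_ih(X_i)\right],
$$

where the $\zeta_i$ are independent uniform signs. As usual, suprema of empirical processes are assumed measurable.

Husain et al. (2026) deduce from (6) a bound with remainder $\mathscr R_n(\mathcal H)+2\|\mathcal H\|\sqrt{\ln(1/\delta)/(2n)}$. Closure under additive constants makes $\|\mathcal H\|$ infinite, so in the setting of Theorem 1 that bound holds trivially. Their argument gives a finite remainder once the constants are factored out.

**Theorem 3.** *Let $f$ be as in Section 3 and let $\mathcal H=\{h+c:h\in\mathcal H_0,\ c\in\mathbb R\}$ be convex, with $\|\mathcal H_0\|<\infty$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, every model $\mu$ that has a refinement $\mu^{\mathcal H}$ as in Theorem 1, with $\nu=\hat P$, satisfies*

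$$
d_{\mathcal H}(P,\mu^{\mathcal H})\le\mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu)+2\mathscr R_n(\mathcal H_0)+2\|\mathcal H_0\|\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

*The coefficient $2$ of $\mathscr R_n(\mathcal H_0)$ cannot be lowered in general.*

*Proof (sketch, full proof in Appendix A.3).* Combine (6) with the triangle inequality and the standard Rademacher bound on $d_{\mathcal H_0}(P,\hat P)$. ∎

## 5 Conclusion

The optimality of discriminator refinement follows from comparing the optimal discriminator with the discriminators below it. Fatou's lemma shows that it attains the IPM, and the Fenchel–Young inequality finishes the proof. No topology on $\Omega$ or on spaces of measures is needed. Like the theorem itself, the argument starts from an optimal discriminator, so it does not address (1) when the supremum is not attained.

## A Appendix

### A.1 Proof of Proposition 2

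The derivations of (3) and (5) did not use the mass of $r$, so both are available. Taking $u=1$ in (3) gives $m\le1$.

(a) If $m=1$, apply Theorem 1. Conversely, suppose that $\mathsf L(Q)=\mathsf R(h^*)$. Then $Q\ll\mu$ and both inequalities in (5) are equalities. By (F1), $dQ/d\mu=r$ almost everywhere, so $m=1$.

(b) For $0<\varepsilon\le c$, the inequality $\mathsf R(h^*+\varepsilon)\le\mathsf R(h^*)$ reads

$$
1\le\mathbb E_\mu\left[\frac{f^\star(h^*+\varepsilon)-f^\star(h^*)}{\varepsilon}\right].
$$

The integrand is nonnegative and tends to $r$ as $\varepsilon\downarrow0$. By convexity it is at most its value at $\varepsilon=c$, which is integrable by hypothesis. Dominated convergence gives $m\ge1$.

If $\operatorname{ess\,sup}_\mu h^*<\sup J$, then $h^*+c\le t$ almost everywhere for some $c>0$ and $t\in J$. By (F2), $\mathsf R(h^*+c)$ is then finite.

(c) If $\lambda\ge0$, monotonicity of $g$ gives $m\ge\mathbb E_\mu[g(h^*-\lambda)]=1$. If $\lambda<0$, put $c=-\lambda$. By (2),

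$$
f^\star(h^*+c)\le f^\star(h^*)+c\,g(h^*+c).
$$

The right side is integrable, so (b) applies. ∎

### A.2 Derivation for Example 3

For $x>0$ we have

$$
r(x):=g(h_0(x))=\frac1{4\sqrt x},\qquad f^\star(h_0(x))=\log(1+r(x))-2\log2 .
$$

Thus $\mathbb E_\mu[r]=1/2$ and $\mathsf R(h_0)$ is finite.

If $c>0$, then $h_0+c>0$ on a set of positive measure, so $\mathsf R(h_0+c)=-\infty$. If $c<0$, then (2) gives $f^\star(h_0+c)\ge f^\star(h_0)+cr$, so $\mathsf R(h_0+c)\le\mathsf R(h_0)+c/2$. Hence $h_0$ is the unique maximizer, and $m=1/2$.

For $k\ge1$, let $Q_k$ be the distribution with density $q_k=r+\frac k2\mathbf 1_{(0,1/k)}$. Since $f$ is decreasing on $[0,\infty)$, we have $f(q_k)\le f(r)$. Together with (F1), this gives

$$
\mathsf L(Q_k)=\mathbb E_\nu[h_0]-\mathbb E_\mu[q_kh_0-f(q_k)]\le\mathsf R(h_0)+\tfrac12\log\left(1+\frac4{\sqrt k}\right).
$$

With (5), we obtain $\inf\mathsf L=\mathsf R(h_0)$. By Proposition 2(a), this infimum is not attained. ∎

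### A.3 Proof of Theorem 3

Constants cancel in an IPM, so $d_{\mathcal H}=d_{\mathcal H_0}$. Put $\Phi=d_{\mathcal H_0}(P,\hat P)$. Subadditivity of the supremum and (6) give

$$
d_{\mathcal H}(P,\mu^{\mathcal H})\le\Phi+d_{\mathcal H}(\hat P,\mu^{\mathcal H})=\Phi+\mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu).
$$

The variable $\Phi$ does not depend on $\mu$, and we bound it in the standard way (Bartlett and Mendelson, 2002). Let $X'_1,\dots,X'_n$ be an independent copy of the sample. By Jensen's inequality and symmetry,

$$
\mathbb E[\Phi]\le\mathbb E\sup_{h\in\mathcal H_0}\frac1n\sum_i\big(h(X_i')-h(X_i)\big)
=\mathbb E\sup_{h\in\mathcal H_0}\frac1n\sum_i\zeta_i\big(h(X_i')-h(X_i)\big)\le2\mathscr R_n(\mathcal H_0).
$$

McDiarmid's inequality (McDiarmid, 1989) concerns a function of $n$ independent variables that changes by at most $b$ when one variable is changed. It states that, with probability at least $1-\delta$, such a function exceeds its mean by at most $b\sqrt{n\ln(1/\delta)/2}$. Applying it to $\Phi$ with $b=2\|\mathcal H_0\|/n$ proves the bound.

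For the last claim, let $P$ be uniform on $[0,1]$ and let $\mathcal H_0$ consist of all measurable functions into $[-1,1]$. Take $f(x)=x\log x$ and $\mu=\hat P$. Then $\mathsf R\le0=\mathsf R(1)$, so $h^*\equiv1$ is optimal and $\mu^{\mathcal H}=\hat P$. Both divergence terms vanish, while $d_{\mathcal H}(P,\hat P)=2$ and $\mathscr R_n(\mathcal H_0)=1$. Letting $n\to\infty$ rules out any coefficient smaller than $2$. ∎
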